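# Optimal Recovery of Latent Attributes in Sparse Multiplicative Attribute Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiplicative attribute graph, each vertex carries many hidden binary attributes, and the probability of an edge is a product of one affinity per attribute. We ask when the individual attributes can be learned from a single graph of bounded average degree δ. We treat the degree-regular model, with unknown affinities and with as many attributes as the requirement that edge probabilities be at most one allows. We give a polynomial-time algorithm that separates the attributes from one another and weakly recovers each one whose eigenvalue λ lies above the Kesten–Stigum threshold δλ² = 1. For a balanced attribute, we show that this threshold is sharp and that the algorithm attains the optimal accuracy, even in comparison with estimators that are told all the other attributes. The proof requires no bound on the rank of the model.

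## 1 Introduction

Links in a network usually have many causes at once. Two people may meet through a language, a profession or a neighborhood, and each such attribute divides the population in a different way. The multiplicative attribute graph (MAG) of Kim and Leskovec [1] models this directly: a vertex has ℓ hidden binary attributes, each contributing one factor to the edge probability. The model generalizes Kronecker graphs [3] and is usually studied with ℓ of order log n.

The basic inference task is to recover the attributes from the graph. This is done in practice by variational EM [2] or, for Kronecker graphs, by sampling vertex orderings [3], and neither method comes with a recovery guarantee. Moment methods [4] estimate only the affinities, and the analysis in [5] concerns dense graphs with nearly constant affinities. To our knowledge, it has remained open when the attributes of a sparse MAG can be recovered, and whether this can be done efficiently.

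For one balanced attribute, the model is the two-community stochastic blockmodel. There the threshold predicted in [6] is a theorem [7, 8, 9], and the optimal accuracy is known [10, 11]. Table 1 lists extensions to richer latent structure.

| Latent structure | Guarantee at bounded degree | References |
|---|---|---|
| Two balanced communities | sharp threshold, optimal accuracy | [7]–[11] |
| Boundedly many communities | weak recovery above the threshold | [12]–[14] |
| Low rank, edge probabilities $n^{-1+o(1)}$ | correlated eigenvectors | [15] |
| Many disjoint symmetric communities | weak recovery | [16] |
| Growing number of attributes | recovery of each attribute; sharp threshold and optimal accuracy if it is balanced | this paper |

*Table 1: Polynomial-time recovery results for sparse graphs with latent structure.*

Two obstacles separate these results from the MAG. First, when ℓ is of order log n, the expected adjacency matrix can have polynomial rank, and its entries range over polynomially many scales. Second, eigenvectors are not attributes. Equal affinities give a repeated eigenvalue, so that the attributes appear only up to a rotation. Unequal affinities allow a product of strong attributes to have the same eigenvalue as a weak attribute.

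We overcome the first obstacle without showing that the graph has few outlying eigenvalues. A Frobenius norm bound already places the recoverable signals near a computable subspace of dimension $n^{1-\gamma}$. A small held-out fraction of the vertices then supplies many more samples than dimensions. We overcome the second obstacle with moments: third moments distinguish attributes from their products, and cumulants remove the rotation.

Several ingredients come from earlier work. The distance matrix was used for community detection in [17], and trimmed subspaces correlated with the signal in [18]. Held-out data and star counts appear in [13, 14, 19], and the cumulant step is standard in independent component analysis [20]. Our final refinement adapts the ball-removal method of [10].

Section 2 defines the model and states our embedding theorem. Section 3 gives the recovery algorithm and its guarantee. Section 4 proves the matching impossibility result, and Section 5 discusses what remains open. The embedding theorem is proved in the appendix.

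## 2 Background

**Notation.** We fix $\delta>1$ and $\eta\in(0,1/2]$, and constants depend only on these. A quantity is *negligible* if it is $O(n^{-\gamma})$ for a constant $\gamma>0$, and *polylog* if it is $(\log n)^{O(1)}$. We write a.a.s. for "with probability tending to one." For vectors indexed by vertices, $\langle w,w'\rangle=n^{-1}\sum_v w_vw'_v$ and $\|w\|_p^p=n^{-1}\sum_v|w_v|^p$.

**Definition 1 (MAG).** Let $\pi=\bigotimes_{i=1}^{\ell}\pi_i$ with $\pi_i=\mathrm{Bernoulli}(p_i)$. Given symmetric $2\times2$ matrices $\Theta_i$, put
$$K(x,y)=\prod_{i=1}^{\ell}\Theta_i(x_i,y_i),\qquad P(x,y)=\frac{\delta}{n}K(x,y).$$
The graph has a Poisson$(n)$ number of vertices, with independent attribute vectors $x_v\sim\pi$. Given these, each edge $uv$ is present independently with probability $P(x_u,x_v)$.

The parameters $\ell,p_i,\Theta_i$ may depend on $n$. Our algorithms know only $n$, $\delta$ and $\eta$.

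**Assumption 1 (Regularity).** $\sum_b\pi_i(b)\Theta_i(a,b)=1$ for all $i,a$.

**Assumption 2 (Nondegeneracy).** Each $p_i$ lies in $[\eta,1-\eta]$, all entries of $\Theta_i$ are at least $\eta$, and $P\le1$.

Assumption 1 says that degrees carry no information about the attributes. Writing $\varphi_i(x)=(x_i-p_i)/\sqrt{p_i(1-p_i)}$, the assumptions give
$$\Theta_i(x_i,y_i)=1+\lambda_i\varphi_i(x)\varphi_i(y),\qquad|\lambda_i|\le1-\eta.$$
Attribute $i$ is *balanced* if $p_i=1/2$, in which case $\varphi_i=\pm1$.

Let $T$ be the Markov operator on $L^2(\pi)$ with kernel $K$, and let $K_j$ be the kernel of $T^j$. The functions $\varphi_S=\prod_{i\in S}\varphi_i$ form an orthonormal eigenbasis, with eigenvalues $\lambda_S=\prod_{i\in S}\lambda_i$. We also write $\varphi_S$ for the vector $(\varphi_S(x_v))_v$.

*Remark 1.* For balanced attributes with a common fixed $\lambda$, the assumptions allow every $\ell\le\log(n/\delta)/\log(1+|\lambda|)$. This range extends beyond $\log_2 n$, so almost every vertex may have an attribute vector of its own.

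The local limit of the graph is the *attribute tree*. This is a Galton–Watson tree with Poisson$(\delta)$ offspring. Its root $o$ has attributes drawn from $\pi$, and a child of a vertex with attributes $x$ has law $K(x,\cdot)\pi$. Given the shape of the tree, different attributes evolve independently. For $\delta\lambda_S^2>1$, define
$$M_{S,t}=(\delta\lambda_S)^{-t}\sum_{b\text{ at depth }t}\varphi_S(x_b).$$
This is a martingale whose $s$-th increment has second moment $\delta^s/(\delta\lambda_S)^{2s}$. Hence
$$\mathbb E[M_{S,t}\mid x_o]=\varphi_S(x_o),\qquad \mathbb EM_{S,t}^2=\sum_{s=0}^t(\delta\lambda_S^2)^{-s}.\tag{1}$$

Consider a balanced attribute with eigenvalue $\lambda$. Suppose we observe the tree to depth $R$, together with the values of $\varphi_i$ at depth $R$, each flipped independently with probability $(1-\alpha)/2$. Let $\rho_R(\alpha)$ be the expected absolute value of the posterior mean of $\varphi_i(x_o)$. We use the following known result.

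**Theorem 2** ([21, 22] for the first assertion, [11] for the second)**.** *The limit $\rho(\delta,\lambda)=\lim_R\rho_R(1)$ is positive if and only if $\delta\lambda^2>1$. Moreover, $\rho_R(\alpha)\to\rho(\delta,\lambda)$ for every $\alpha\in(0,1]$.*

The next lemma, proved in the appendix, describes both a neighborhood and the graph that remains when it is removed.

**Lemma 3.** *There is a constant $c>0$ with the following property. Add $m$ root vertices to the MAG, with attributes and edges drawn from the model. The resulting graph, with its attributes, is within total variation distance $O(m^2\delta^{2L}n^{-c/2})$ of the following* ideal model*. Take $m$ independent attribute trees of depth $L$ and an independent MAG $G'$, and join each depth-$L$ vertex $b$ to each $v\in G'$ independently with probability $P(x_b,x_v)$.*

*In addition, the number of vertices within distance $L$ of the roots is stochastically dominated by the size of the forest.*

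Choosing $m$ existing vertices at random, instead of adding new ones, changes the law by $O(m/\sqrt n)$ in total variation.

To measure what a vertex vector $w$ says about the attributes, define
$$(\widehat Tw)(x)=\frac1n\sum_vK(x,x_v)w_v,\qquad \Psi w=T^J\widehat Tw,$$
where $J$ is a constant fixed in Lemma 8. Thus $\delta\widehat Tw(x)$ is the expected sum of $w$ over the neighbors of a new vertex with attributes $x$. Algorithm 1 finds vectors for which $\Psi w$ is a single attribute. Its thresholds are specified in the appendix.

> **Algorithm 1: Attribute embedding**
>
> *Step 1.* Split the vertices at random into a large set $V_1$ and small sets $V_2,V_3$.
>
> *Step 2.* On $V_1$, project onto the large eigenvalues of the distance-$k$ matrix, where $k\asymp\log n$. Set the rows of large leverage to zero.
>
> *Step 3.* Reduce the dimension by principal components, using the edges from $V_2$ to $V_1$.
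>
> *Step 4.* Estimate moments of order at most four by counting small trees with interior in $V_3$.
>
> *Step 5.* Use these moments to remove products of attributes and to undo the rotation.

**Theorem 4.** *Algorithm 1 runs in polynomial time. A.a.s. its outputs can be indexed as $(w_i,\hat\lambda_i)_{i\in I}$, where $|I|$ is polylog and*
$$\{i:\delta\lambda_i^2\ge1+\eta\}\subseteq I\subseteq\{i:\delta\lambda_i^2\ge1+\eta/2\},$$
*so that the following hold uniformly in $i\in I$, for some signs $s_i$:*

1. *$\|w_i\|_2$ and $\|\widehat Tw_i\|_2$ are polylog;*
2. *$\|\Psi w_i-s_i\varphi_i\|_2$ and $|\hat\lambda_i-\lambda_i|$ are negligible.*

## 3 Recovering attributes in the MAG

To label a vertex, we remove a ball around it, embed the rest of the graph, and pass the information inward. Different runs of Algorithm 1 return the attributes in different orders and with different signs. We align them on a common set of test vertices.

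Put $R=\lceil\log\log n\rceil$, $L=R^2+R+J$ and $m=\lceil\log n\rceil$. A *run* with a given set of roots removes all vertices within distance $L$ of the roots and applies Algorithm 1 to the remaining graph $G'$. Suppose the removed vertices form a forest with one tree per root. For an output $(w,\hat\lambda)$ and a vertex $b$ at depth $h\in\{0,R\}$, set $t=L-J-h$ and
$$Z_w(b)=\delta^{-J-1}(\delta\hat\lambda)^{-t}\sum_{\substack{b'\text{ below }b\\ \text{at depth }L}}\ \sum_{v\in G':\,v\sim b'}w_v.$$
Let $\chi(z)$ be $z/H$ clipped to $[-1,1]$, where $H$ is a large constant.

> **Algorithm 2: Attribute recovery**
>
> *Step 1.* Choose test vertices $u_1,\dots,u_m$ at random, and make a reference run with these roots.
>
> *Step 2.* For every other vertex $u$, make a run with roots $u,u_1,\dots,u_m$. For each reference output $w$, perform Steps 3–5.
>
> *Step 3.* Find an output $w'$ of the new run, negated if necessary, such that $|Z_{w'}(u_a)-Z_w(u_a)|\le1/4$ for all $a$.
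>
> *Step 4.* Give $u$ the score $y(u)=\chi(Z_{w'}(u))$.
>
> *Step 5.* Give each vertex $b$ at depth $R$ below $u$ an independent random sign with mean $\chi(Z_{w'}(b))$. Compute a label $\sigma(u)\in\{\pm1\}$ from these signs by belief propagation for a balanced attribute with eigenvalue $\hat\lambda$, breaking ties at random.

The noise level used in Step 5 is specified in the proof below. If a step cannot be carried out, the score and label are arbitrary.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 2 runs in polynomial time. A.a.s. its outputs can be indexed as $(y^i,\sigma^i)_{i\in I}$, one per attribute, where $I$ contains every $i$ with $\delta\lambda_i^2\ge1+\eta$. There is a constant $\alpha_0>0$ such that every such $i$ satisfies*
$$\mathbb E|\langle y^i,\varphi_i\rangle|\ge\alpha_0-o(1).$$
*If, in addition, attribute $i$ is balanced and $\lambda_i=\lambda$ does not depend on $n$, then*
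$$\mathbb E|\langle\sigma^i,\varphi_i\rangle|\ge\rho(\delta,\lambda)-o(1).$$
*Both inner products are taken to be zero if the indexing fails.*

*Proof.* Let $u$ be a uniformly random vertex. Since $m\delta^L=n^{o(1)}$, Lemma 3 lets us analyze each of the reference run and the run for $u$ in the ideal model, at a cost of $o(1)$ in probability. In that model the output of Algorithm 1 is independent of the forest. We condition on $G'$ and on an output satisfying Theorem 4.

*The statistics track the martingale.* Let $M_i(b)$ be $M_{\{i\},t}$ computed in the subtree of $b$. It is a sum over the descendants $a$ of $b$ at depth $L-J$. For each such $a$, let $U_a$ be $\delta^{-J-1}$ times the part of the double sum in $Z_{w_i}(b)$ that lies below $a$.

Given the forest down to depth $L-J$, the $U_a$ are independent with means $\Psi w_i(x_a)$. The sum of $w_i$ over the neighbors of one depth-$L$ vertex has second moment at most $\delta^2\|\widehat Tw_i\|_2^2+\delta\|w_i\|_2^2$. By Cauchy–Schwarz, $\mathbb EU_a^2$ is therefore polylog. It follows that
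$$\mathbb E\Big|\sum_a\big(U_a-s_i\varphi_i(x_a)\big)\Big|\le\delta^{t/2}(\log n)^{O(1)}+\delta^t\|\Psi w_i-s_i\varphi_i\|_2.$$
Divide by $(\delta|\lambda_i|)^t$. Since $R^2\le t\le L$, $\delta\lambda_i^2\ge1+\eta/2$, and $\hat\lambda_i-\lambda_i$ is negligible, we obtain
$$\mathbb E|Z_{w_i}(b)-s_iM_i(b)|\le(\log n)^{-\omega(1)}.\tag{2}$$
The expected number of pairs $(i,b)$ is polylog. So the sum of all these errors tends to zero in probability.

*The alignment is correct.* Let $\Delta$ be $2M_i(u_a)$ or $M_i(u_a)\pm M_j(u_a)$, where $i\ne j$ are attributes with $\delta\lambda_i^2,\delta\lambda_j^2\ge1+\eta/2$. By (1), $\mathbb E[\Delta\varphi_i(x_{u_a})]\ge1$ and $\mathbb E\Delta^2=O(1)$. Hence
$$1\le\tfrac12+\|\varphi_i\|_\infty\big(\mathbb E\Delta^2\cdot\mathbb P(|\Delta|\ge\tfrac12)\big)^{1/2},$$
so $|\Delta|\ge1/2$ with probability bounded below.

There are $m$ independent test trees, and polylog many pairs $i,j$ by Lemma 8(b). So a.a.s. any two of the signed vectors $\pm(M_i(u_a))_{a\le m}$ differ by at least $1/2$ in some coordinate. These vectors are the same in both runs. By (2), Step 3 selects the same attribute, with the same sign $s_i$, as the reference run.

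*The scores.* We have $|z-H\chi(z)|\le z^2/H$. For $H$ large enough, (1) therefore gives
$$\mathbb E[\varphi_i(x_b)\chi(M_i(b))]\ge\frac1H\Big(1-\frac{\|\varphi_i\|_\infty\,\mathbb EM_i(b)^2}{H}\Big)\ge\frac1{2H}=:\alpha_0.\tag{3}$$
Taking $b=u$ and using (2) proves the first claim.

*The labels.* Suppose attribute $i$ is balanced. By (2), the signs in Step 5 can be coupled to agree a.a.s., after multiplication by $s_i$, with independent signs of means $\chi(M_i(b))$. The subtrees below depth $R$ are conditionally independent, and their law is symmetric under a global sign change. These ideal signs are thus the true values $\varphi_i(x_b)$, flipped independently with probability $(1-\alpha)/2$. Here $\alpha\ge\alpha_0$ is the left side of (3).

The algorithm estimates $\alpha$ by simulating $n$ trees with eigenvalue $\hat\lambda$. These trees have expected size $n^{o(1)}$, so the estimate has negligible error a.a.s. Replacing $(\lambda,\alpha)$ by the estimates then changes the joint law of the depth-$R$ tree, its root value and the signs by $o(1)$ in total variation.

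Belief propagation computes the Bayes rule on a tree, and $\rho_R$ is nondecreasing in $\alpha$. Therefore
$$\mathbb E[s_i\sigma^i(u)\varphi_i(x_u)]\ge\rho_R(\alpha)-o(1)\ge\rho_R(\alpha_0)-o(1).$$
Theorem 2 completes the proof. ∎

## 4 Optimality

One might expect knowledge of the other attributes to help, since they can change an edge probability by a polynomial factor. In the limit it gives no advantage.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, and attribute $i$ is balanced with fixed eigenvalue $\lambda$. Consider any estimator that is given the graph, all parameters and all other attributes, and that outputs at most $n$ vectors $y$ with entries in $[-1,1]$. Then*
$$\mathbb E\max_y|\langle y,\varphi_i\rangle|\le\rho(\delta,\lambda)+o(1).$$

*Proof.* Reveal attribute $i$ on $\lceil\sqrt n\rceil$ independently sampled vertices. By Hoeffding's inequality and a union bound, the sample lets us select a signed output $y^*$ with
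$$\mathbb E\langle y^*,\varphi_i\rangle\ge\mathbb E\max_y|\langle y,\varphi_i\rangle|-o(1).$$

Fix a constant depth $r$ and a uniformly random vertex $u$. A.a.s. the sample avoids the ball of radius $r$ around $u$. It therefore suffices to bound the correlation with $\varphi_i(x_u)$ of an estimate that sees everything except attribute $i$ at distance less than $r$ from $u$.

Apply Lemma 3 with one root and depth $r$. In the ideal model, the graph outside the tree depends on the tree only through its depth-$r$ vertices and their attributes. Given the shape of the tree, its other attributes are independent of attribute $i$. The best correlation is therefore $\rho_r(1)$. Thus $\mathbb E\langle y^*,\varphi_i\rangle\le\rho_r(1)+o(1)$, and we let $r\to\infty$. ∎

Since $\eta$ may be taken arbitrarily small, Theorems 2, 5 and 6 combine as follows.

**Corollary 7.** *Under Assumptions 1 and 2, a balanced attribute with fixed eigenvalue $\lambda$ can be recovered better than by chance if and only if $\delta\lambda^2>1$. The optimal expected fraction of correctly labeled vertices, up to a global flip, tends to $(1+\rho(\delta,\lambda))/2$, and it is attained in polynomial time.*

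## 5 Conclusion

A balanced attribute of a sparse, degree-regular MAG can be learned exactly as well as if it were the only attribute. The others leave its threshold and its optimal accuracy unchanged, and they create no computational gap.

Two cases are not settled here. For unbalanced attributes we prove recovery above the Kesten–Stigum threshold but give no matching converse. We also do not treat affinities that violate Assumption 1. In that case the expected degree is $\delta\prod_id_i(x_i)$, where the factors are normalized so that $\mathbb Ed_i=1$. If $\prod_i\mathbb E\sqrt{d_i}\to0$, then almost all vertices are isolated. The remaining case of interest at bounded degree is thus one in which only boundedly many attributes are appreciably irregular.

## Appendix

This appendix proves Lemma 3 and Theorem 4. Besides the Davis–Kahan theorem and the Mecke formula for Poisson processes, we use two published results.

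* **Hypercontractivity** [23, Ch. 10]. Let $E_i$ average over coordinate $i$. If all atoms of the $\pi_i$ have mass at least $\eta$ and $0\le r\le\eta^{1/4}/\sqrt3$, then $N_r=\bigotimes_i(r\,\mathrm{Id}+(1-r)E_i)$ is a contraction from $L^{4/3}$ to $L^2$ and from $L^2$ to $L^4$.
* **Covariance estimation** [24, Lemma 1]. Take $N$ i.i.d. vectors in any finite dimension, with norm at most $B\le\sqrt N/\log N$ and second moment matrix of norm $O(1)$. Their empirical second moment matrix has operator norm error $O(B\log N/\sqrt N)$ a.a.s.

**Lemma 8.** *There are constants $c\in(0,1/2]$, $\beta_0>0$ and an integer $J\ge1$ such that the following hold.*

*(a) $K_j\le n^{1-c}$ for all $j\ge2$.*

*(b) The number of sets $S$ with $|\lambda_S|\ge\tau$ is polylog for constant $\tau>0$, and at most $n^{c/100}$ for $\tau=n^{-\beta_0}$.*

*(c) $T^J$ is a contraction from $L^{4/3}$ to $L^2$ and from $L^2$ to $L^4$.*

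*(d) A.a.s. $\|\widehat T\widehat T^*-T^2\|$ is negligible, and every $w$ satisfies $\|\Psi w\|_2=O\big((\|w\|_1\|w\|_2)^{1/2}\big)$.*

*Proof.* Write $T=\bigotimes_iT_i$. Since $\Theta_i\ge\eta$, we have $T_i=\eta E_i+(1-\eta)T_i'$, where $T_i'$ is a Markov operator preserving $\pi_i$. Let $1+m_i$ be the largest entry of $\Theta_i$. Then $|\lambda_i|\le m_i\le1/\eta$, and $P\le1$ gives $\prod_i(1+m_i)\le n$.

(a) The kernel of $T_i^2$ is obtained by applying $T_i$ to the columns of $\Theta_i$, which have mean one. It is therefore at most $1+(1-\eta)m_i\le(1+m_i)^{1-c}$ for a small constant $c$. Multiplying over $i$ bounds $K_2$, and further applications of $T$ do not increase the maximum.

(b) We have $\sum_i|\lambda_i|\le\sum_i\log_2(1+|\lambda_i|)\le\log_2n$. For $p\ge1$, the number in question is at most
$$\tau^{-p}\prod_i(1+|\lambda_i|^p)\le\tau^{-p}\exp\big((1-\eta)^{p-1}\log_2n\big).$$
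For the first claim, take $p$ to be a large multiple of $\log\log n$. For the second, take $p$ to be a large constant and then $\beta_0$ small.

(c) We have $T^J=N_r\bigotimes_i(T_i')^J$ with $r=(1-\eta)^J$, and the second factor contracts every $L^p$. Take $J$ large.

(d) We have $\widehat T\widehat T^*=n^{-1}\sum_vK(\cdot,x_v)\otimes K(\cdot,x_v)$. Each summand has mean $T^2$, and $\|K(\cdot,x_v)\|_2^2=K_2(x_v,x_v)\le n^{1-c}$. Covariance estimation gives the first claim, and hence $\|\widehat T\|=O(1)$. Regularity gives $\|\widehat Tw\|_1\le\|w\|_1$. The second claim follows from (c) and the inequality $\|g\|_{4/3}^2\le\|g\|_1\|g\|_2$. ∎

### Proof of Lemma 3

Explore the vertices at depth less than $L$ in breadth-first order. After a set $X$ has been explored, the undiscovered vertices form a Poisson process with intensity
$$n\prod_{b\in X}(1-P(x_b,\cdot))\,\pi.\tag{4}$$
So the new neighbors of the next vertex can be generated as its children in the attribute tree, deleting a child with attributes $y$ if any of the independent coins of bias $P(x_b,y)$, $b\in X$, comes up heads. This proves the domination claim. The unexamined pairs of discovered vertices are decided by further coins.

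We may therefore generate the whole forest $\mathcal T$ and toss one coin for each nonadjacent pair. If none comes up heads, the explored graph is $\mathcal T$.

Given the shape of the forest, two vertices at distance $j\ge2$ have joint attribute density $K_j$. Their coin comes up heads with probability $(\delta/n)\iint KK_j\le\delta n^{-c}$. For vertices in different trees, the probability is $\delta/n$. Since $\mathbb E|\mathcal T|^2=O(m^2\delta^{2L})$, the total failure probability is within the stated bound.

Finally, the squared Hellinger distance between the Poisson processes with intensities (4) and $n\pi$ is at most
$$n\int\Big(\sum_{b\in X}P(x_b,y)\Big)^2d\pi(y)\le|\mathcal T|^2\delta^2n^{-c}.$$
Edges among undiscovered vertices, and edges from them to depth-$L$ vertices, have not been examined. They thus have the law prescribed in the ideal model. ∎

### Proof of Theorem 4

Put $\tau_1=\sqrt{(1+\eta/2)/\delta}$ and $\tau_2=\sqrt{(1+\eta)/\delta}$. If $\tau_2>1-\eta$, the empty output suffices, so assume otherwise. Call $S$ *good* if $|\lambda_S|\ge\tau_1$. There are polylog many good sets. They have bounded size, so their functions $\varphi_S$ are uniformly bounded.

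Choose $\varepsilon$ with $(1-2\varepsilon)(1+\eta/2)=1+\eta/4$. Assign the vertices to $V_1,V_2,V_3$ with probabilities $1-2\varepsilon,\varepsilon,\varepsilon$. The graph on $V_1$ is a MAG with mean degree $\delta_1=(1-2\varepsilon)\delta>1$. Writing $\theta=(1+\eta/4)^{1/4}$, every good set satisfies $\delta_1\lambda_S^2\ge\theta^4$.

Let $k=\lfloor c'\log n\rfloor$ for a small constant $c'$. Let $D$ be the 0–1 matrix of pairs at distance exactly $k$ in the graph on $V_1$. Let $\Pi$ project onto the eigenvectors of $D$ whose eigenvalues exceed $\delta_1^{k/2}\theta^k$ in absolute value. Obtain $Q$ from $\Pi$ by setting to zero each row $v$ with $\Pi_{vv}>\theta^{-k}$. Then $\|Q\|\le1$, and each row of $Q$ has Euclidean length at most $\theta^{-k/2}$, which is negligible.

**Proposition 9.** *A.a.s., for every good $S$ there is a vector $a_S$ of polylog norm such that $\|\Psi Qa_S-\varphi_S\|_2$ is negligible.*

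*Proof.* Put $f=(\delta_1\lambda_S)^{-k}D\varphi_S$ and $\nu=1-2\varepsilon$. Add a root $o$ to the graph on $V_1$, but continue to compute $f$ without it. The Mecke formula, Lemma 3 at depth at most $k+1$, and (1) give, up to negligible errors,
$$\mathbb E\|f\|_2^2=O(1),\qquad\mathbb E\langle f,\varphi_S\rangle=\nu,\qquad\mathbb E\sum_{\substack{v\ne v'\\v,v'\sim o}}f_vf_{v'}=\delta_1^2\lambda_S^2.\tag{5}$$
To justify passing to the tree, note that each local statistic involved is at most a constant times the squared size of the ball. The fourth moment of that size is $e^{O(k)}$. By Cauchy–Schwarz, a failed coupling contributes $e^{O(k)}n^{-c/4}$, which is negligible for small $c'$.

Now $\|\widehat Tf\|_2^2=n^{-2}\sum_{v,v'}K_2(x_v,x_{v'})f_vf_{v'}$. The diagonal terms total at most $n^{-c}\|f\|_2^2$. The expected off-diagonal sum is $\delta^{-2}$ times the last expectation in (5). Also, $\langle\widehat Tf,\varphi_S\rangle=\lambda_S\langle f,\varphi_S\rangle$. Expanding the square shows that
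$$\mathbb E\|\widehat Tf-\nu\lambda_S\varphi_S\|_2^2\quad\text{is negligible.}\tag{6}$$

Next, the definition of $\Pi$ gives
$$\|(\mathrm{Id}-\Pi)f\|_2\le\frac{\delta_1^{k/2}\theta^k}{(\delta_1|\lambda_S|)^k}\|\varphi_S\|_2\le\theta^{-k}\|\varphi_S\|_2.$$
The expected sum of the squared entries of $D$ is at most $n\delta_1^k$. Hence $\mathbb E\operatorname{tr}\Pi\le n\theta^{-2k}$, and the expected number of rows set to zero is at most $n\theta^{-k}$. By Cauchy–Schwarz, $\mathbb E\|Qf-f\|_1$ is negligible. Moreover, $\|Qf-f\|_2\le2\|f\|_2$.

Markov's inequality makes these bounds hold a.a.s. for all good $S$ at once, at the cost of polylog factors. By Lemma 8(d), $\|\Psi(Qf-f)\|_2$ is then negligible. In view of (6), we may take $a_S=f/(\nu\lambda_S^{J+1})$. ∎

**Proposition 10.** *Using $V_1\cup V_2$, one can compute orthonormal vectors $a_1,\dots,a_d$ such that a.a.s. $d\le n^{c/100}$ and the following holds. Define*
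$$\mathcal G:\mathbb R^d\to L^2(\pi),\qquad \mathcal Gz=\sum_pz_p\Psi Qa_p.$$
*For every good $S$, there is $z_S$ of polylog length such that $\|\mathcal Gz_S-\varphi_S\|_2$ is negligible.*

*Proof.* Condition on the graph and attributes on $V_1$. For $u\in V_2$, the linear functionals $Y_u(a)=\sum_{v\in V_1,\,v\sim u}(Qa)_v$ are i.i.d., and
$$\mathbb EY_u(a)^2=\delta^2\|\widehat TQa\|_2^2+\delta\|Qa\|_2^2-\frac{\delta^2}{n^2}\sum_vK_2(x_v,x_v)(Qa)_v^2.$$
The last term is at most $\delta^2n^{-c}\|a\|_2^2$.

The norm of $Y_u$ is at most $\sqrt n\,\theta^{-k/2}\deg(u)$. Degrees are unconditionally Poisson. So discarding the vertices of degree above $\log^2n$ a.a.s. leaves the sample unchanged and has a negligible effect on the second moment. Covariance estimation now shows that the quadratic form
$$\widehat\Gamma(a)=\delta^{-2}\Big(\frac1{|V_2|}\sum_{u\in V_2}Y_u(a)^2-\delta\|Qa\|_2^2\Big)$$
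approximates $\|\widehat TQa\|_2^2$ with negligible operator norm error.

Choose $0<\beta\le\beta_0$ so small that this error and the error in Lemma 8(d) are $o(n^{-\beta})$. Let $a_1,\dots,a_d$ be the eigenvectors of $\widehat\Gamma$ with eigenvalue at least $n^{-\beta}$. By the min–max principle, $d$ is at most the number of $S$ with $\lambda_S^2\ge n^{-\beta}/2$, which Lemma 8(b) bounds by $n^{c/100}$.

Any $a$ orthogonal to these vectors satisfies $\|\Psi Qa\|_2^2\le2n^{-\beta}\|a\|_2^2$. So we may take $z_S$ to be the coordinates of the projection of $a_S$. ∎

We next estimate the following multilinear forms on $L^2(\pi)$:
$$\langle h_1,h_2\rangle,\qquad\langle h_1,Th_2\rangle,\qquad\int\prod_{q=1}^3T^Jh_q\,d\pi,\qquad\int\prod_{q=1}^4T^Jh_q\,d\pi.\tag{7}$$
Each has norm at most one, by Lemma 8(c) and Hölder's inequality.

**Proposition 11.** *Using $V_3$, the pullbacks of the forms (7) by $\mathcal G$ can be estimated in polynomial time, a.a.s. with negligible error in norm.*

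*Proof.* Clip the entries of $Qa_p$ at level $\Lambda=n^{c/5}$. The change has $1$-norm at most $1/\Lambda$ and $2$-norm at most one. By Lemma 8(d), each entry of each form changes by $O(n^{-c/10})$. It remains to estimate integrals
$$\int\prod_{q=1}^sT^{j_q}\widehat Tw_q\,d\pi,\tag{8}$$
where $s\le4$, $1\le j_q\le2J$, and the $w_q$ are clipped vectors on $V_1$.

Consider trees made of a center and $s$ disjoint paths leaving it, the $q$-th having $j_q+1$ edges. Sum $\prod_qw_q(v_q)$ over all labeled copies whose endpoints $v_q$ lie in $V_1$ and whose other $r=1+\sum_qj_q$ vertices lie in $V_3$. Divide by $n\varepsilon^r\delta^{r-1+s}$. By the Mecke formula, the mean of this statistic, given everything on $V_1\cup V_2$, is
$$n^{-s}\sum_{v_1,\dots,v_s\text{ distinct}}\int\prod_qK_{j_q+1}(x,x_{v_q})w_q(v_q)\,d\pi(x).$$
Without the distinctness condition, this is exactly (8). Each repetition of an endpoint contributes a factor $K_{j_q+1}/n\le n^{-c}$. So the omitted terms have expected absolute sum $O(\Lambda^4n^{-c})$.

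In the conditional second moment, pairs of copies with no common vertex in $V_3$ contribute exactly the squared conditional mean. Every other pair forms a connected graph of bounded size. Keeping only a spanning tree and using regularity, we see that the expected number of such pairs is $O(n)$. The expected conditional variance is thus $O(\Lambda^8/n)$.

Each entry therefore has expected error $O(n^{-c/10})$. There are $O(d^4)=O(n^{c/25})$ entries, and Markov's inequality finishes the proof. ∎

With these estimates, we complete the proof of Theorem 4 in five steps. All exponents below depend only on $\delta$ and $\eta$, so the algorithm can use them.

*Whitening.* Let $\xi=n^{-\gamma}$ bound the errors in Propositions 10 and 11. Let $\widehat H$ be the symmetrized estimate of the Gram matrix of $\mathcal G$, and note that $\|\mathcal G\|=O(1)$. Restrict to the eigenvectors of $\widehat H$ with eigenvalue at least $\xi^{1/4}$, and rescale by $\widehat H^{-1/2}$.

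In these coordinates, $\mathcal G$ is an isometry onto a subspace $\mathcal F$ up to error $O(\xi^{3/4})$, and all forms in (7) are known to within $O(\xi^{1/2})$. The discarded part of each $z_S$ has image of norm $O(\xi^{1/8}|z_S|)$. Hence every good $\varphi_S$ is within negligible distance of $\mathcal F$.

*Eigenspaces.* Let $\mathcal E$ be the span of the good $\varphi_S$. It is $T$-invariant, has polylog dimension, and $T$ has norm at most $\tau_1$ on $\mathcal E^\perp$. Within $\mathcal F$, the orthogonal complement of the projection of $\mathcal E$ is $\mathcal F\cap\mathcal E^\perp$. So an isometry that moves unit vectors negligibly identifies $\mathcal F$ with $\mathcal E\oplus(\mathcal F\cap\mathcal E^\perp)$. It changes the forms (7) negligibly, because they are bounded.

Our estimate of $T$ is consequently a negligible perturbation of a block diagonal operator. One block is $T|_{\mathcal E}$, and the other has norm at most $\tau_1$.

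Choose boundedly many thresholds $t_0>\dots>t_e$ with
$$t_0=1-\eta/2,\qquad t_j\ge(1-\eta)t_{j-1},\qquad(\tau_1+\tau_2)/2<t_e<\tau_2.$$
Only polylog many estimated eigenvalues are in this range. So the thresholds can be chosen at inverse-polylog distance from the absolute values of all of them. The Davis–Kahan theorem then gives, with negligible error, the projections onto
$$\mathcal E_j=\operatorname{span}\{\varphi_S:|\lambda_S|>t_j\}.$$
On $\mathcal E_e$, the operator $T^J$ has a bounded inverse, which we know up to negligible error. Substituting it into (7) gives the third and fourth moments of functions in $\mathcal E_e$. From here on, all subspaces have polylog dimension.

*Removing products.* For $1\le j\le e$, let $(g_p)$ be an orthonormal basis of $\mathcal E_{j-1}$. On $\mathcal E_j\ominus\mathcal E_{j-1}$, consider the quadratic form
$$\mathcal Q_j(h)=\sum_{p,p'}\langle h,g_pg_{p'}\rangle^2,$$
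which does not depend on the basis.

If $\varphi_i$ lies in $\mathcal E_j\ominus\mathcal E_{j-1}$, then no function in $\mathcal E_{j-1}$ depends on coordinate $i$. So $\varphi_i$ is in the kernel of $\mathcal Q_j$.

If $\varphi_S$ lies there and $|S|\ge2$, split $S$ into nonempty disjoint sets $S'$ and $S''$. Both $|\lambda_{S'}|$ and $|\lambda_{S''}|$ are at least $|\lambda_S|/(1-\eta)>t_{j-1}$. So $\varphi_S$ is a product of two members of the basis $(\varphi_{U})$ of $\mathcal E_{j-1}$. It follows that $\mathcal Q_j(h)\ge\|h\|_2^2$ on the span of these $\varphi_S$.

Keeping the eigenvalues of each estimated $\mathcal Q_j$ below $1/2$ therefore recovers, with negligible error,
$$\mathcal A=\operatorname{span}\{\varphi_i:i\in I\},\qquad I=\{i:|\lambda_i|>t_e\}.$$

*Undoing the rotation.* Draw a standard Gaussian vector $g=\sum_{i\in I}\omega_i\varphi_i$ in $\mathcal A$; the estimated projection allows this up to negligible error. On $\mathcal A$, form
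$$\mathcal B(h,h')=\operatorname{cum}(h,h',g)+\operatorname{cum}(h,h',g,g),$$
where the cumulants are taken under $\pi$ and computed from the known moments.

Put $\kappa_i=\int\varphi_i^3\,d\pi$. Since $\varphi_i^2=1+\kappa_i\varphi_i$, its fourth cumulant is $\kappa_i^2-2$. By independence of the attributes, $\mathcal B$ is diagonal in the basis $(\varphi_i)$, with entries
$$\kappa_i\omega_i+(\kappa_i^2-2)\omega_i^2.$$
These entries are independent, and $\max(|\kappa_i|,|\kappa_i^2-2|)\ge1$. So each lies in any given interval of length $r\le1$ with probability $O(\sqrt r)$. A.a.s. they are therefore separated by inverse-polylog gaps. Davis–Kahan recovers each $\varphi_i$, up to a sign $s_i$, with negligible error. The second form in (7) then gives $\hat\lambda_i$.

*Controlling the norm.* We now have coefficient vectors $\hat z_i$ of length $O(\xi^{-1/8})$ with $\|\mathcal G\hat z_i-s_i\varphi_i\|_2\le\zeta$, for a negligible $\zeta\ge\xi^{1/4}$. Put $\Delta_i=\hat z_i-s_iz_{\{i\}}$. Then
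$$\Delta_i^\top\widehat H\Delta_i\le4\zeta^2+\xi|\Delta_i|^2=O(\zeta^2).$$
Let $\Pi'$ project onto the eigenvectors of $\widehat H$ with eigenvalue at least $\zeta$. Since $\widehat H\succeq-\xi\,\mathrm{Id}$, we get $|\Pi'\Delta_i|=O(\sqrt\zeta)$. Hence $|\Pi'\hat z_i|$ is polylog. Moreover,
$$\|\mathcal G\Pi'\hat z_i-s_i\varphi_i\|_2\le\|\mathcal G\Pi'\Delta_i\|_2+\|\mathcal G(\mathrm{Id}-\Pi')z_{\{i\}}\|_2+\xi=O\big(\sqrt\zeta\,(1+|z_{\{i\}}|)\big),$$
which is negligible.

The algorithm outputs $w_i=\sum_p(\Pi'\hat z_i)_pQa_p$, extended by zero outside $V_1$. Then $\Psi w_i=\mathcal G\Pi'\hat z_i$ and $\|w_i\|_2\le|\Pi'\hat z_i|$, and Lemma 8(d) bounds $\|\widehat Tw_i\|_2$. This proves Theorem 4. ∎
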